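# Robust maximum hands-off control of nonlinear systems: singular arcs, nonexistence, and rigidity of the $L^0$–$L^1$ equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust hands-off principle of Ganguly and Kashima identifies the sparsest robust controls of an uncertain linear system with its $L^1$-optimal ones. We study how far it extends to real-analytic, single-input, control-affine plants whose actuator gain and initial state are uncertain, by arbitrarily small amounts. Suppose that, for each parameter value, the plant has an equilibrium whose linearization is controllable and has an invertible state matrix. We prove that the principle holds for all finite scenario sets and all calm, scenario-dependent terminal constraints if and only if the plant is linear in suitable local coordinates or belongs to one explicit family, which exists only in dimensions one and two. Without the equilibrium hypothesis, we give Lie-bracket conditions under which the principle holds on every compact uncertainty set. We also give conditions under which some minimax $L^0$ problem has no solution, and in that case we find the exact worst-case rate at which controls with $N$ switches approach the infimum.

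## 1. Introduction

A maximum hands-off control accomplishes a task while keeping the actuator on for as little time as possible [NQN16]. Its cost, the $L^0$ "norm", is discontinuous, so in practice one minimizes the $L^1$ norm. The substitution is exact when the $L^1$-optimal controls are bang-off-bang, and it can fail otherwise [CNQR16].

Ganguly and Kashima [GK26] carried this equivalence over to linear systems with a compact set of uncertain parameters. Their proof uses Vinter's minimax maximum principle [Vin05] and assumes normality and an averaged nondegeneracy condition. The computational method of [GADNC26] also allows disturbances, again for linear dynamics.

**Motivation and contributions.** Many plants for which sparse actuation matters are nonlinear, including the thruster-driven spacecraft proposed as an application in [GK26]. Without uncertainty, nonlinearity need not be an obstacle: the equivalence holds for a hardening spring, for example (§4). This raises the following question.

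> *Which nonlinear plants obey the robust hands-off principle, and what can be achieved for those that do not?*

We consider analytic single-input plants $\dot x=f(x,\theta)+\gamma g(x,\theta)u$ with uncertain gain $\gamma$ and uncertain initial state. A further uncertain parameter $\theta$ is optional, and the terminal data may depend on the scenario. Put $g_k=\operatorname{ad}_f^kg$, and let $r$ be the first index with $[g,g_{2r-1}]\not\equiv0$.

1. **Rigidity** (Theorem 3.7). Assume that for every $\theta$ there is an equilibrium with a controllable linearization and an invertible state matrix. In dimension $d\ge3$, the principle holds on all finite scenario sets exactly when the plant is linear in local coordinates. For $d\le2$ there is precisely one more family, given by $g_2=c_0g+c_1g_1$ with constants $c_0>0$ and $c_1$. Every other plant violates the principle with at most $2d+2$ scenarios.

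2. **A sign criterion** (Theorems 3.5 and 3.6). Let $r<\infty$; no equilibrium is needed here. If $g_{2r}=\sum_{j<2r}c_jg_j$ with constant coefficients and $(-1)^rc_0<0$, the principle holds on every compact uncertainty set. If there is no such relation, or if $(-1)^rc_0>0$, some minimax $L^0$ problem with a convex quadratic terminal cost has no solution.

3. **The cost of failure** (Theorem 3.10). For $r<\infty$, rounding an $L^1$ solution of a minimax problem to a bang-off-bang control with $N$ switches loses $O(N^{-2r})$. In the nonexistence examples, no controls with $N$ switches achieve a better order.

**Placement of the results.** Bracket conditions that imply bang-bang properties of a single system are due to Krener [Kre74] and Sussmann [Sus79]. The bracket test for linearizability goes back to [Kre73]. Minimax problems for control-affine ensembles are studied in [Sca24], and singular arcs of averaged problems in [AMS25]. The works closest to our Proposition 3.4 are [CP21] and [ABM25], which prove local optimality of given singular extremals for $L^1$-type costs under a strong generalized Legendre–Clebsch condition. To our knowledge, the plants that obey the robust principle have not been classified before.

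Several of our tools are classical. The sign conditions and the reduction of a singular problem to a regular one come from [KKM67, Kre77]. Coercivity in a negative Sobolev norm, governed by a quadratic bracket, appears in [BM18]. Stacking copies of a system and separating brackets by powers of the gain are devices from ensemble controllability [LK09, ABS16].

The problem is formulated in §2. The classification is proved in §3.1 and the rounding result in §3.2. Examples follow in §4.

## 2. The central problem

**Notation.** For vector fields, $[Y,Z]=(\partial Z)Y-(\partial Y)Z$, where $\partial$ denotes the Jacobian in $x$. The flow of $Y$ is $e^{tY}$. The admissible controls form the set
$$\mathcal U=\{u\in L^\infty([0,T];\mathbb R): |u|\le1\text{ a.e.}\}.$$
We write $\|u\|_1$ for the $L^1$ norm and $\|u\|_0$ for the measure of $\{u\neq0\}$. On $\mathcal U$ we have $\|u\|_1\le\|u\|_0$, with equality exactly when $u$ is *bang-off-bang*, that is, $u\in\{-1,0,1\}$ a.e.

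Consider the system
$$\dot x=f(x,\theta)+\gamma\,g(x,\theta)\,u(t),\qquad x(0)=\bar x\in\mathbb R^d,\tag{1}$$
with the following data.

- **(1-a)** A *scenario* is a triple $\alpha=(\theta,\gamma,\bar x)\in\mathsf S:=Q\times\Gamma\times X$. The set $Q\subset\mathbb R^\nu$ is compact and may be a single point. The set $\Gamma\subset(0,\infty)$ is compact and has at least two points. The set $X\subset\mathbb R^d$ is compact and has nonempty interior. An *uncertainty set* is a nonempty compact $\mathsf P\subset\mathsf S$.
- **(1-b)** The maps $f,g:\mathbb R^d\times Q\to\mathbb R^d$ are real-analytic in $x$. They and all their $x$-derivatives are jointly continuous.
- **(1-c)** The horizon $T$ is such that the solutions $x_u(\cdot;\alpha)$, for $u\in\mathcal U$ and $\alpha\in\mathsf S$, exist on $[0,T]$ and stay in one compact set. All small $T>0$ qualify.
- **(1-d)** The function $\psi:\mathbb R^d\times\mathsf P\to\mathbb R$ is continuous, and locally Lipschitz in $x$ uniformly in $\alpha$.

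Put $\Psi(u)=\max_{\alpha\in\mathsf P}\psi(x_u(T;\alpha),\alpha)$. The robust maximum hands-off problem is
$$\inf_{u\in\mathcal U}\ \|u\|_0\quad\text{subject to}\quad\Psi(u)\le0.\tag{C0}$$

### 2.1. Relaxation

Let (C1) be the problem obtained by replacing $\|u\|_0$ with $\|u\|_1$. We call (C1) *calm* if it is feasible and, for some $K\ge0$, its value $\mathsf v$ satisfies
$$\|u\|_1+K\max\{\Psi(u),0\}\ge\mathsf v\qquad\text{for all }u\in\mathcal U.$$
This standard qualification [Cla83] takes the place of the normality assumption in [GK26]. For linear dynamics and convex $\psi$, it follows from strict feasibility.

**Definition 2.1.** The *robust hands-off principle holds on $\mathsf P$* if (C0) and (C1) have the same minimizers and the same value for all $T$ and $\psi$ for which (C1) is calm.

We also use the minimax problems (M0) and (M1). They consist in minimizing, over $\mathcal U$, the functionals
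$$J_0(u)=\|u\|_0+\Psi(u)\qquad\text{and}\qquad J_1(u)=\|u\|_1+\Psi(u),$$
respectively. The set $\mathcal U$ is weak$^*$ compact and each map $u\mapsto x_u(T;\alpha)$ is weak$^*$ continuous. Hence (M1) has a minimizer, and so does (C1) when it is feasible.

## 3. Main results

Write $D=[f,\cdot\,]$ and $g_k=D^kg$. Unless $\theta$ has been fixed, identities between vector fields are meant on all of $\mathbb R^d\times Q$. Linear combinations always have constant real coefficients. Define the *index*
$$r=\inf\{k\ge1:[g,g_{2k-1}]\not\equiv0\}\in\{1,2,\dots,\infty\}.$$
When $r<\infty$, put $W=[g,g_{2r-1}]$.

### 3.1. Theoretical development: singular arcs and rigidity

The argument has four stages.

- Lemmas 3.1–3.3 reformulate the principle and describe the flow over short intervals.
- Proposition 3.4 and Theorem 3.5 construct globally optimal singular controls.
- Theorem 3.6 gives conditions under which such controls cannot occur.
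- Theorem 3.7 combines these results with an algebraic analysis of the remaining cases.

We use the equality $\inf J_0=\min J_1$ from Theorem 3.10, whose proof depends only on Lemmas 3.2 and 3.3.

**Lemma 3.1.** *For an uncertainty set $\mathsf P$, the following are equivalent.*

- *(a) The robust hands-off principle holds on $\mathsf P$.*
- *(b) For all $T$ and $\psi$, every minimizer of (M1) is bang-off-bang.*
- *(c) For all $T$ and $\psi$, problems (M0) and (M1) have the same minimizers.*

*Proof.* Let $u^*$ minimize (M1). With $\psi$ replaced by $\psi-\Psi(u^*)$, problem (C1) is calm with $K=1$ and is solved by $u^*$. Thus (a) gives $\|u^*\|_0=\|u^*\|_1$, which is (b). Since $\inf J_0=\min J_1$, (c) gives the same equality.

Now assume (b). A minimizer of a calm problem (C1) minimizes (M1) with terminal cost $K\max\{\psi,0\}$, so it is bang-off-bang. In both formulations, therefore, $L^1$ minimizers exist and their two costs agree. Because $\|\cdot\|_1\le\|\cdot\|_0$, the values coincide and every $L^1$ minimizer is an $L^0$ minimizer. The same inequality then shows that every $L^0$ minimizer is an $L^1$ minimizer. ∎

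**Lemma 3.2.** *We have $[g_i,g_j]=0$ whenever $i+j\le2r-2$. If $r<\infty$, then*
$$[g_i,g_{2r-1-i}]=(-1)^iW\qquad(0\le i\le2r-1),\tag{2}$$
*and $g_0,\dots,g_{2r-1}$ are linearly independent.*

*Proof.* Suppose that all brackets with $i+j=k-1$ vanish, as they do for $k=1$. Applying the derivation $D$ gives $[g_i,g_{k-i}]=(-1)^i[g,g_k]$. For even $k$ this is zero, as the choice $i=k/2$ shows. For odd $k<2r-1$ it is zero by the definition of $r$. Induction proves the first two claims.

If $g_k\in\operatorname{span}\{g_j:j<k\}$ for some $k\le2r-1$, then this span is $D$-invariant and contains $g_{2r-1}$. That forces $W=0$, a contradiction. ∎

Let $g^t=(e^{-tf})_*g$, so that $\frac{d^k}{dt^k}g^t=(e^{-tf})_*g_k$. For a control $u$ on $[0,\ell]$, define the vector field $Z_u$ and, if $r<\infty$, the number $B(u)$ by
$$Z_u=\gamma\int_0^\ell u(t)g^t\,dt,\qquad B(u)=\iint_{0<s<t<\ell}\frac{(t-s)^{2r-1}}{(2r-1)!}\,u(s)u(t)\,ds\,dt.$$

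**Lemma 3.3.** *If $r<\infty$, the solution of (1) starting from $x$ satisfies*
$$e^{-\ell f}(x_u(\ell))=e^{Z_u}(x)+\tfrac12\gamma^2B(u)W(x)+O(\ell^{2r+2})\qquad(\ell\to0),$$
*uniformly for $|u|\le1$, $(\theta,\gamma)\in Q\times\Gamma$ and $x$ in a compact set. If $r=\infty$, the left side equals $e^{Z_u}(x)$ for all small $\ell$, with the same uniformity.*

*Proof.* Put $Z_t=\gamma\int_0^tu(s)g^sds$ and $R_t=[Z_t,\dot Z_t]$. The curve $\xi(t)=e^{-tf}(x_u(t))$ solves $\dot\xi=\dot Z_t(\xi)$. By variation of constants, $\eta(t)=e^{Z_t}(x)$ solves
$$\dot\eta=\int_0^1\big((e^{\lambda Z_t})_*\dot Z_t\big)(\eta)\,d\lambda=\dot Z_t(\eta)-\int_0^1(1-\lambda)\big((e^{\lambda Z_t})_*R_t\big)(\eta)\,d\lambda.$$
Moreover, $[g^s,g^t]=(e^{-sf})_*[g,g^{t-s}]$. If $r=\infty$, this bracket vanishes by Lemma 3.2 and analyticity, so $\xi=\eta$.

If $r<\infty$, Taylor's formula gives, locally in $C^1$,
$$[g^s,g^t]=\frac{(t-s)^{2r-1}}{(2r-1)!}W+O(\ell^{2r}).$$
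Thus $R_t=O(\ell^{2r})$ and $Z_t=O(\ell)$ in $C^1$, and
$$\dot\eta=\dot Z_t(\eta)-\tfrac12R_t(x)+O(\ell^{2r+1}).$$
Gronwall's inequality yields $\xi-\eta=O(\ell^{2r+1})$. Hence $\dot\xi-\dot\eta=\frac12R_t(x)+O(\ell^{2r+1})$, and integration finishes the proof. ∎

Now let $r<\infty$ and take distinct scenarios $\alpha_i=(\theta_i,\gamma_i,\bar x_i)$, $1\le i\le m$. Stack their states into $\mathbf x\in\mathbb R^{md}$, with initial value $\bar{\mathbf x}$, and set
$$F=\big(f(x_i,\theta_i)\big)_i,\qquad G_k=\big(\gamma_ig_k(x_i,\theta_i)\big)_i,\qquad\mathbf W=\big(\gamma_i^2W(x_i,\theta_i)\big)_i.$$
These fields satisfy the bracket identities of Lemma 3.2. For a covector $p=(p_i)_i$, write $h_k=\langle p,G_k\rangle$ and $h_W=\langle p,\mathbf W\rangle$.

**Proposition 3.4.** *Suppose that $G_0,\dots,G_{r-1}$ are linearly independent at $\bar{\mathbf x}$, and that some covector $\bar p$ at $\bar{\mathbf x}$ satisfies*
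$$h_0=1,\qquad h_1=\dots=h_{2r-1}=0,\qquad h_{2r}=-\tfrac12h_W,\qquad(-1)^rh_W<0.\tag{3}$$
*Let $\mathsf P$ contain $\alpha_1,\dots,\alpha_m$. Then for every sufficiently small $T$ there is a $\psi$, strictly convex and quadratic in $x$, with the following properties.*

- *(a) Problems (M1) and (C1) have the same unique minimizer $u^*$. It is analytic, with values in $[\frac14,\frac34]$, and (C1) is calm.*
- *(b) Problem (M0) has no minimizer.*
- *(c) There is $c>0$ such that $J_0(u)\ge\inf J_0+cN^{-2r}$ for every $N\ge1$ and every bang-off-bang $u$ with at most $N$ switches.*

*Proof.* **Step 1: a singular extremal.** Starting from $(\bar{\mathbf x},\bar p)$, solve the analytic system
$$\dot{\mathbf x}=F+uG_0,\qquad\dot p=-p\,(\partial F+u\,\partial G_0),\qquad u=-h_{2r}/h_W,$$
and call the solution $(\mathbf x^*,p^*,u^*)$. By Lemma 3.2, $\dot h_k=h_{k+1}$ for $k\le2r-2$, while $\dot h_{2r-1}=h_{2r}+u^*h_W=0$. Therefore $h_0\equiv1$ and $h_1\equiv\dots\equiv h_{2r-1}\equiv0$. Since $u^*(0)=\frac12$, the values of $u^*$ lie in $[\frac14,\frac34]$ when $T$ is small.

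**Step 2: adapted coordinates.** The fields $G_0,\dots,G_{r-1}$ commute and are independent. Choose coordinates $(z_1,\dots,z_r,y)$ on a box around $\bar{\mathbf x}$ with $G_{j-1}=\partial/\partial z_j$, and put $v=z_r$. For $j<r$ we have $\partial F/\partial z_j=-G_j=-\partial/\partial z_{j+1}$. The dynamics therefore take the form
$$\dot z_1=u+a_1(v,y),\qquad\dot z_{j+1}=-z_j+a_{j+1}(v,y)\quad(1\le j<r),\qquad\dot y=a_0(v,y).\tag{4}$$
By Step 1, $p^*=dz_1+q(t)\,dy$ for some $q$. Define
$$H(t,v,y)=a_1(v,y)+q(t)a_0(v,y).$$
We have $G_r=-\partial F/\partial v$ and $[G_{r-1},G_r]=-\partial^2F/\partial v^2$. Together with (2) and the adjoint equation, these identities give, along the extremal,
$$\dot q=-H_y,\qquad H_v=-h_r=0,\qquad H_{vv}=(-1)^rh_W<0.$$

**Step 3: comparison with an arbitrary control.** Let $u\in\mathcal U$, and put $\zeta=v-v^*$ and $\eta=y-y^*$. As $T\to0$, all trajectories stay in an arbitrarily small neighbourhood of $\bar{\mathbf x}$. Taylor's formula and Young's inequality give constants $\mu,C>0$, independent of $u$ and of small $T$, such that
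$$\begin{aligned}\frac d{dt}(z_1-z_1^*+q\eta)&=u-u^*+H(t,v,y)-H(t,v^*,y^*)-H_y(t,v^*,y^*)\eta\\&\le u-u^*-2\mu\zeta^2+C|\eta|^2.\end{aligned}$$
The last equation in (4) and Gronwall's inequality give $\|\eta\|_{L^2}\le CT\|\zeta\|_{L^2}$. For small $T$, it follows that
$$\int_0^T(u-u^*)\,dt\ge(z_1-z_1^*+q\eta)(T)+\mu\|\zeta\|_{L^2}^2.$$
The first term on the right is a smooth function of $\mathbf x_u(T)$. It vanishes at $\mathbf x^*(T)$ and has differential $p^*(T)$ there.

To treat the second term, define the norm
$$\|w\|_{-r}=\sup\Big\{\int_0^Tw\varphi\,dt:\ \varphi\in C_c^\infty(0,T),\ \|\varphi^{(r)}\|_{L^2}\le1\Big\}.$$
The functions $e_j=a_j(v,y)-a_j(v^*,y^*)$ satisfy $\|e_j\|_{L^2}\le C\|\zeta\|_{L^2}$. Eliminating $z_1,\dots,z_{r-1}$ from (4) gives, in the sense of distributions,
$$u-u^*=(-1)^{r-1}\zeta^{(r)}+\sum_{j=1}^r(-1)^je_j^{(j-1)}.$$
By Poincaré's inequality, $\|u-u^*\|_{-r}\le C\|\zeta\|_{L^2}$. Writing $\Delta=\mathbf x_u(T)-\mathbf x^*(T)$, we obtain constants $K,\mu'>0$ with
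$$\int_0^T(u-u^*)\,dt\ge\langle p^*(T),\Delta\rangle-K|\Delta|^2+\mu'\|u-u^*\|_{-r}^2\qquad\text{for all }u\in\mathcal U.\tag{5}$$

**Step 4: the terminal function.** Choose a continuous $\pi:\mathsf P\to\mathbb R^d$ with $\pi(\alpha_i)=p_i^*(T)$, and put
$$\psi(x,\alpha)=m\Big(K\,|x-x_{u^*}(T;\alpha)|^2-\big\langle\pi(\alpha),\,x-x_{u^*}(T;\alpha)\big\rangle\Big).$$
Then $\Psi(u^*)=0$. Bounding the maximum over $\mathsf P$ from below by the average over the $\alpha_i$ gives $\Psi(u)\ge K|\Delta|^2-\langle p^*(T),\Delta\rangle$. Since $\|u\|_1\ge\int u$ and $u^*>0$, inequality (5) implies
$$J_1(u)\ge J_1(u^*)+\mu'\|u-u^*\|_{-r}^2\qquad\text{for all }u\in\mathcal U.\tag{6}$$
This proves (a). Because $J_0\ge J_1$ and $\inf J_0=J_1(u^*)$, a minimizer of (M0) would have to be $u^*$. But $J_0(u^*)=T>J_1(u^*)$, which proves (b).

**Step 5: controls with few switches.** Let $u$ be as in (c), and divide $[0,T]$ into $2N$ equal cells. On at least $N$ of them $u$ is constant, so $u-u^*$ has one sign and modulus at least $\frac14$ there. Place a rescaled copy of a fixed nonnegative bump on each such cell, with the sign of $u-u^*$.

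The sum $\varphi$ of these bumps satisfies $\int(u-u^*)\varphi\ge c'>0$ and $\|\varphi^{(r)}\|_{L^2}\le CN^r$, with constants independent of $N$. Thus $\|u-u^*\|_{-r}\ge c'C^{-1}N^{-r}$, and (6) gives (c). ∎

For a single scenario, the equations (3) are often overdetermined. Adding scenarios removes every obstruction to solving them, apart from a possible relation with constant coefficients:
$$g_{2r}=c_0g_0+c_1g_1+\dots+c_{2r-1}g_{2r-1}.\tag{7}$$
If such a relation exists, its coefficients are unique by Lemma 3.2.

**Theorem 3.5 (Nonexistence).** *Let $r<\infty$. Suppose that no relation (7) exists, or that (7) holds with $(-1)^rc_0>0$. Then the conclusions of Proposition 3.4 hold for some set of at most $2r+2$ scenarios. In particular, the principle fails on that set and on $\mathsf S$.*

*Proof.* Let $n=2r$ in the first case and $n=2r-1$ in the second. Consider the $n+2$ functions on $\mathsf S$ given by
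$$\gamma g_0(\bar x,\theta),\ \dots,\ \gamma g_n(\bar x,\theta),\qquad\gamma^2W(\bar x,\theta).$$
Evaluating a vanishing linear combination at two gains splits it into $\sum_kb_kg_k=0$ and $bW=0$ on $X\times Q$. By analyticity these identities hold on $\mathbb R^d\times Q$, so all coefficients vanish. The functions are therefore linearly independent, and they remain so on some set of at most $n+2$ scenarios.

For these scenarios we may prescribe $h_0,\dots,h_n,h_W$ freely. Take $h_0=1$ and $h_1=\dots=h_{2r-1}=0$. In the first case take $h_{2r}=(-1)^r$. In the second, (7) gives $h_{2r}=c_0$. In both cases $(-1)^rh_{2r}>0$, so the choice $h_W=-2h_{2r}$ satisfies (3). ∎

The opposite sign gives a positive result, even for uncountably many scenarios.

**Theorem 3.6 (Sufficient conditions).** *Suppose that $g_n=\sum_{j<n}c_jg_j$ for some $n\ge1$, and that one of the following holds:*

- *(a) $r=\infty$ and $c_0\ne0$;*
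- *(b) $r<\infty$, $n=2r$ and $(-1)^rc_0<0$.*

*Then the robust hands-off principle holds on every uncertainty set.*

*Proof.* We verify condition (b) of Lemma 3.1. Suppose that a minimizer $u$ of (M1) is not bang-off-bang. The substitution $(g,u)\mapsto(-g,-u)$ preserves the hypotheses. We may therefore assume that $E=\{\varepsilon<u<1-\varepsilon\}$ has positive measure for some $\varepsilon>0$.

Choose $t_0\in E\cap(0,T)$ that is a Lebesgue point of $u$ and a density point of $E$. Put $a=u(t_0)>0$ and measure time from $t_0$. We perturb $u$ by functions $w$ that vanish outside $E\cap[0,\ell]$ and satisfy $|w|\le\varepsilon$. For such $w$, the control $u+w$ is admissible and $\|u+w\|_1=\|u\|_1+\int w$.

The assumed relation gives $g^t=\sum_{j<n}\phi_j(t)g_j$, where
$$\phi_j^{(n)}=\sum_{i<n}c_i\phi_j^{(i)},\qquad\phi_j^{(i)}(0)=\delta_{ij}\quad(i<n).$$
Hence $Z_{u+w}=Z_u$ in every scenario, provided that
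$$\int_0^\ell w\phi_j\,dt=0\qquad(0\le j<n).\tag{8}$$

**Case (a).** Since $c_0\neq0$, the analytic functions $1,\phi_0,\dots,\phi_{n-1}$ are linearly independent, and they remain so on $E\cap[0,\ell]$. We can therefore choose $w$ satisfying (8) with $\int w<0$. For small $\ell$, Lemma 3.3 shows that no terminal state changes. This contradicts optimality.

**Case (b).** Choose a nonzero $\omega\in C_c^\infty(0,1)$ with $|\omega^{(2r)}|\le\varepsilon/2$ and
$$2a\int_0^1\omega+(-1)^r\int_0^1(\omega^{(r)})^2=0.\tag{9}$$
To find one, take $\omega=s_1\omega_1+s_2\omega_2$ with $\omega_1\neq0$, $\int\omega_1=0$ and $\int\omega_2=1$. The implicit function theorem solves (9) for $s_2$ in terms of small $s_1\ne0$.

For $0\le\tau\le1$, define
$$w(\ell\tau)=\mathbf 1_E(\ell\tau)\big(\omega^{(2r)}(\tau)+\pi_\ell(\tau)\big),$$
where $\pi_\ell$ is a polynomial of degree less than $2r$ chosen to enforce (8). Such a polynomial exists for small $\ell$, and $\pi_\ell\to0$. Indeed, $j!\,\ell^{-j}\phi_j(\ell\tau)\to\tau^j$ uniformly, and $\mathbf 1_E(\ell\,\cdot)\to1$ in $L^1$. The normalized linear system for $\pi_\ell$ thus has a matrix tending to the invertible Hilbert matrix, and its right side tends to $\big(-\int\tau^j\omega^{(2r)}\big)_j=0$.

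It follows that $|w|\le\varepsilon$ for small $\ell$. Also, $w(\ell\,\cdot)\to\omega^{(2r)}$ and $u(\ell\,\cdot)\to a$ in $L^1(0,1)$. Repeated integration by parts gives
$$\int_0^\tau\frac{(\tau-s)^{2r-1}}{(2r-1)!}\,\omega^{(2r)}(s)\,ds=\int_\tau^1\frac{(s-\tau)^{2r-1}}{(2r-1)!}\,\omega^{(2r)}(s)\,ds=\omega(\tau).$$
Consequently $\ell^{-2r-1}\big(B(u+w)-B(u)\big)$ tends to the left side of (9), which is zero. By Lemma 3.3 and Gronwall's inequality, the terminal states change by $o(\ell^{2r+1})$, uniformly on $\mathsf P$. So does $\Psi$.

On the other hand, $\phi_0(t)=1+c_0t^{2r}/(2r)!+O(t^{2r+1})$. Using (8) and then (9), we find
$$\ell^{-2r-1}\int w=\ell^{-2r-1}\int w\,(1-\phi_0)\ \longrightarrow\ -c_0\int_0^1\omega=\frac{(-1)^rc_0}{2a}\int_0^1(\omega^{(r)})^2<0.$$
Thus $J_1(u+w)<J_1(u)$ for small $\ell$, again a contradiction. ∎

We now impose the hypothesis that, for linear plants, is the usual one in hands-off control [NQN16].

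**(E)** For each $\theta\in Q$ there is $x_e$ with $f(x_e,\theta)=0$ such that $A=\partial f(x_e,\theta)$ is invertible and, with $b=g(x_e,\theta)$, the pair $(A,b)$ is controllable.

The point $x_e$ need not lie in $X$.

**Theorem 3.7 (Rigidity).** *Consider (1) with the data (1-a)–(1-d), and assume (E). The following are equivalent.*

- *(i) The robust hands-off principle holds on every finite $\mathsf P\subset\mathsf S$.*
- *(ii) It holds on every $\mathsf P$ with at most $2d+2$ elements.*
- *(iii) The plant satisfies one of these two conditions:*
  - ***(L)** for each $\theta$, an analytic change of state coordinates near $x_e$ turns (1) into $\dot z=Az+\gamma bu$;*
  - ***(S)** $d\le2$ and $g_2=c_0g+c_1g_1$, with constants $c_0>0$ and $c_1$ independent of $\theta$.*

*If (iii) is false, the principle also fails on $\mathsf S$. It does so on every sufficiently short horizon, with a $\psi$ that is convex and quadratic in $x$.*

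*Proof.* At an equilibrium, every vector field $Y$ satisfies
$$(DY)(x_e)=-A\,Y(x_e).\tag{10}$$
In particular $g_k(x_e)=(-A)^kb$, so $g_0,\dots,g_{d-1}$ form a frame near $x_e$.

**Step 1: either (L) holds and $r=\infty$, or $r\le d$.** If $r>d$, then $g_0,\dots,g_d$ commute by Lemma 3.2. Choose coordinates centred at $x_e$, with identity differential there, in which $g_0,\dots,g_{d-1}$ are constant. Then $g_d$ is constant as well. The identities $(\partial f)g_j=-g_{j+1}$ for $j<d$ show that $\partial f$ is constant, which gives (L). Conversely, under (L) all $g_k$ commute near $x_e$. By analyticity they commute everywhere, so $r=\infty$.

**Step 2: (iii) implies (i).** Under (S), Lemma 3.2 forces $r=1$ or $r=\infty$, and Theorem 3.6 applies in either case.

Under (L), replace $Q$ by the finite set of parameters that occur in $\mathsf P$. Let $\chi$ be the product of their polynomials $\det(sI+A)$. The Cayley–Hamilton theorem and analyticity give $\chi(D)g=0$, and $\chi(0)\neq0$ by (E). Theorem 3.6(a) applies.

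Clearly (i) implies (ii). For the rest of the proof suppose that (iii) is false, so that $r\le d$. If there is no relation (7), Theorem 3.5 gives the required failure. Assume therefore that (7) holds, and fix a $\theta$ with $W(\cdot,\theta)\not\equiv0$. For this $\theta$, the space
$$V=\operatorname{span}\{g_0,\dots,g_{2r-1}\}$$
has dimension $2r$ and is $D$-invariant, and $\det(D|_V)=-c_0$.

**Step 3: if $r\ge2$, then $c_0=0$.** Apply $D$ to (2) and take the alternating sum over $i=0,\dots,r-1$. The sum telescopes to $[g,g_{2r}]=r\,DW$. By (7), the left side equals $c_{2r-1}W$. Hence
$$DW=\lambda W,\qquad\lambda=c_{2r-1}/r.$$
Since $[g_0,V]\subset\mathbb RW$, the identity
$$[g_{i+1},Y]=D[g_i,Y]-[g_i,DY]\tag{11}$$
shows inductively that $[V,V]\subset\mathbb RW$. Write $[Y,Z]=\Omega(Y,Z)W$ for $Y,Z\in V$.

By Lemma 3.2, the matrix of $\Omega$ is antitriangular with antidiagonal entries $\pm1$, so $\Omega$ is nondegenerate. The derivation rule gives $\Omega(DY,Z)=\Omega(Y,(\lambda-D)Z)$, and therefore
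$$\det(D|_V)=\det(\lambda-D|_V).\tag{12}$$

Because $r\le2r-2$, the field $g_0$ commutes with $g_{r-1}$ and $g_r$, and hence with $W=\pm[g_{r-1},g_r]$. By (11), every $g_k$ commutes with $W$. Nondegeneracy of $\Omega$ then gives $W\notin V$. Moreover $W(x_e)\ne0$. Otherwise, invariance under the flows of the frame $g_0,\dots,g_{d-1}$ would make $W$ vanish near $x_e$, and hence everywhere.

By (10), $\lambda$ is therefore an eigenvalue of $-A$. Evaluation at $x_e$ maps $V$ onto $\mathbb R^d$ and intertwines $D$ with $-A$. So $\lambda$ is also an eigenvalue of $D|_V$, and (12) gives $c_0=0$.

**Step 4: the case $r=1$.** Here controllability forces $d\le2$. If $c_0>0$, then (S) holds, contrary to assumption. If $c_0<0$, Theorem 3.5 applies.

Suppose that $c_0=0$. Evaluating (7) at $x_e$ and cancelling $A$ gives $Ab=-c_1b$. Thus $d=1$ and $c_1\ne0$. The field $g-g_1/c_1$ commutes with $f\not\equiv0$. On the line, this means that it equals $\kappa f$ for a constant $\kappa$. Hence $W=[g,g_1]=\kappa c_1g_1$.

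**Step 5: failure when $c_0=0$.** Put
$$\mathfrak n=\operatorname{span}\{g_1,\dots,g_{2r-1},W\},\qquad\mathfrak h=\mathbb Rg+\mathfrak n.$$
Steps 3 and 4 show that $g\notin\mathfrak n$ and $[\mathfrak h,\mathfrak h]\subset\mathfrak n$. Also $g^t-g\in\mathfrak n$, because $c_0=0$ gives $\phi_0\equiv1$ in the notation of Theorem 3.6.

Fix one gain, and choose at most $\dim\mathfrak h\le2r+1$ initial states in $X$ at which joint evaluation is injective on $\mathfrak h$. Near $\bar{\mathbf x}$, the stacked fields of $\mathfrak n$ span an involutive distribution of constant rank. The field $G_0$ preserves this distribution and is nowhere tangent to it. It therefore descends to a nonvanishing field on the local space of leaves. Straightening that field gives a smooth function $\Phi$ that is constant on the leaves and satisfies $G_0\Phi=1$.

For small $T$ and every $u\in\mathcal U$, it follows that $\frac d{dt}\Phi(e^{-tF}\mathbf x_u(t))=u(t)$. With $u^*\equiv\frac12$, we obtain
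$$\int_0^T(u-u^*)\,dt=\Phi\big(e^{-TF}\mathbf x_u(T)\big)-\Phi\big(e^{-TF}\mathbf x_{u^*}(T)\big).$$
Taylor's formula now gives (5) with $\mu'=0$, for a suitable covector and some $K>0$. Step 4 of Proposition 3.4 then makes $u^*$ a minimizer of (M1) on any $\mathsf P$ containing the chosen scenarios. By Lemma 3.1, the principle fails on every such $\mathsf P$. ∎

In [GK26] the initial state is known. Failure persists in that setting if the time scale of the drift is uncertain, and then there is no exceptional family.

**Corollary 3.8.** *Consider $\dot x=\theta f(x)+\gamma g(x)u$, where $Q\subset(0,\infty)$ is a nondegenerate compact interval. Assume that (E) holds and (L) does not. Then, for every $\bar x\in X$ outside the zero set of a nonzero analytic function, the conclusions of Proposition 3.4 hold for at most $2d+2$ scenarios that all have initial state $\bar x$.*

*Proof.* We have $r\le d$. Compute $g_k$ and $W$ for the pair $(f,g)$. By (10), the analytic function $|W|^2\prod_{k\le2r}|g_k|^2$ is not identically zero. At a point $\bar x$ where it does not vanish, the functions
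$$\theta^k\gamma\,g_k(\bar x)\quad(0\le k\le2r),\qquad\theta^{2r-1}\gamma^2W(\bar x)$$
are linearly independent on $Q\times\Gamma$. We conclude as in the first case of Theorem 3.5. ∎

**Remark 3.9.** The test in Theorem 3.7 is finite: by Step 1, condition (L) is equivalent to $[g,g_{2k-1}]=0$ for $k=1,\dots,d$. Under (S), the principle holds on every compact $\mathsf P$. Under (L), the proof covers every compact $\mathsf P$ that involves finitely many values of $\theta$. General linear families with infinitely many values of $\theta$ are the subject of [GK26] and are not classified here.

### 3.2. Algorithmic developments

When the principle fails, the $L^1$ problem still gives the correct minimax value. Its solution can be converted into a sparse control by matching moments on short cells. Moment matching is a familiar tool in the high-order approximation of control systems [Fer97]. Here the attainable order is set by the index $r$.

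**Theorem 3.10.** *Let $\rho\le r$ be a positive integer. There is a constant $C$ with the following property. For every $u\in\mathcal U$ and $N\ge1$, some bang-off-bang control $u_N$ with at most $N$ switches satisfies*
$$\|u_N\|_0\le\|u\|_1,\qquad\max_{\alpha\in\mathsf S}|x_{u_N}(T;\alpha)-x_u(T;\alpha)|\le CN^{-2\rho}.$$
*Consequently $\inf J_0=\min J_1$, and this value is approached within $O(N^{-2\rho})$. Under the hypotheses of Theorem 3.5, the exponent $2r$ cannot be improved.*

*Proof.* We use a classical fact about the Markov moment problem [KN77]. For measurable $0\le w\le1$ on an interval, some $\{0,1\}$-valued function with at most $n$ jumps has the same moments of orders $0,\dots,n-1$.

To see this, maximize the $n$th moment among $[0,1]$-valued functions with the prescribed lower moments. The resulting moment vector lies on the boundary of the compact convex moment set in $\mathbb R^{n+1}$. A supporting hyperplane shows that the maximizer is $\mathbf 1_{\{\pi>0\}}$ for a nonzero polynomial $\pi$ of degree at most $n$.

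Divide $[0,T]$ into $k$ cells of length $\ell=T/k$. On each cell, apply this fact with $n=2\rho$ to the positive and negative parts of $u$, obtaining $\chi^+$ and $\chi^-$. The control $\tilde u=\chi^+-\chi^-$ is bang-off-bang and has at most $(4\rho+1)k$ switches. Moreover,
$$\|\tilde u\|_0\le\int(\chi^++\chi^-)=\|u\|_1.$$

On each cell, Taylor expansion of $g^t$ gives $Z_{\tilde u}-Z_u=O(\ell^{2\rho+1})$. If $r<\infty$, then $B(u)$ and $B(\tilde u)$ are $O(\ell^{2r+1})$. Replace $u$ by $\tilde u$ one cell at a time. By Lemma 3.3 and Gronwall's inequality, each replacement moves the terminal states by $O(\ell^{2\rho+1})$, so the total error is $O(k^{-2\rho})$.

Take $k=\lfloor N/(4\rho+1)\rfloor$. Finitely many small values of $N$ are covered by taking $u_N=0$ and enlarging $C$. Applying the result to a minimizer of (M1) gives the statement about values. Sharpness follows from Proposition 3.4(c). ∎

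## 4. Discussion and examples

**A hardening spring.** Take the spring-mass-damper of [GK26], keep only the damping uncertain, and add a cubic force with any $\beta>0$:
$$\dot x_1=x_2,\qquad\dot x_2=-2x_1-\beta x_1^3+\theta x_2-u,\qquad\theta\in[0.5,0.7],\qquad\bar x=(-1,-1).$$
The sign of $u$ has been reversed for convenience. We have
$$g=(0,-1),\qquad g_1=(1,\theta),\qquad g_2=-(2+3\beta x_1^2)g-\theta g_1,$$
so $r=2$ and $W=-[g_1,g_2]=(0,-6\beta x_1)$.

The principle holds on each single scenario. By the nonsmooth maximum principle for a free endpoint [Cla83, Chapter 5], a minimizer of (M1) maximizes $\sigma(t)v-|v|$ over $|v|\le1$ for a.e. $t$, where $\sigma=\langle p,g\rangle$ for an adjoint arc $p$. Here
$$\ddot\sigma=-(2+3\beta x_1^2)\sigma-\theta\dot\sigma.$$
Almost everywhere on $\{|\sigma|=1\}$ we have $\dot\sigma=\ddot\sigma=0$. This set is therefore null, and the minimizer is bang-off-bang.

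The principle fails on any four distinct values of $\theta$. Take $\bar p_i=(s_i,-\frac14)$, so that $h_0=1$ and $h_W=-6\beta$. The first components of $g_1(\bar x),\dots,g_4(\bar x)$ are polynomials in $\theta$ of exact degrees $0,1,2,3$. We can therefore choose the $s_i$ to make $h_1=h_2=h_3=0$ and $h_4=3\beta$. Proposition 3.4 applies on short horizons, and the four target sets $\{\psi(\cdot,\alpha_i)\le0\}$ are discs.

This constrained problem is even strictly feasible. The derivative of the $i$th constraint at $u^*$ in the constant direction $1$ is $-4\int_0^T\langle p_i^*,g\rangle\,dt$, which is negative for small $T$. Hence $u^*+\varepsilon$ is strictly feasible for small $\varepsilon>0$. Rounding it by Theorem 3.10 shows that (C0) has infimum $\|u^*\|_1$. Since $u^*$ is the only minimizer of (C1), this infimum is not attained. Thus no sparsest robust control exists, although the gain and the initial state are known.

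**A rigid body with one torque.** Let $f=(a_1x_2x_3,\,a_2x_3x_1,\,a_3x_1x_2)$ with all $a_i\ne0$, and let $g=b$ be constant with at least two nonzero entries. Then $[g,g_1]=-2f(b)\ne0$, so $r=1$. The field $g_2$ is homogeneous quadratic, and it is nonzero because $[g,g_2]=-(\partial f)W\not\equiv0$. Since $g$ and $g_1$ have degrees zero and one, no relation (7) exists. Theorem 3.5 therefore applies whenever the gain and the initial angular velocity are uncertain as in (1-a).

**The exceptional plants.** Each of the pairs
$$f=-x,\quad g=1+x^2\qquad\text{and}\qquad f=(x_1,-x_2),\quad g=(1+x_1x_2,\,1)$$
satisfies (E), $g_2=g$ and $[g,g_1]\not\equiv0$. So (S) contains non-linearizable plants in both dimensions.

Hypothesis (E) cannot be dropped from Theorem 3.7. For $f=(x_2,-x_1,x_1^2)$ and $g=(0,1,0)$, one finds $r=2$ and $g_4=-g_0-2g_2$. By Theorem 3.6(b), this non-linearizable three-dimensional plant obeys the principle on every uncertainty set.

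## 5. Conclusion

For analytic single-input plants satisfying (E), with uncertain gain and initial state, the robust hands-off principle on all finite scenario sets forces linearity in local coordinates. The only exception is the family (S) in dimensions one and two. An equivalence theorem for any other such plant must therefore restrict the uncertainty or the terminal data. The $L^1$ relaxation remains useful for every plant of the form (1), since it gives the exact minimax value and can be rounded at the rate of Theorem 3.10.

The classification remains open for several inputs, for an exactly known gain, and for the borderline case $c_0=0$ of (7) when (E) does not hold.
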